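\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage{framed}

\newcommand{\Bel}{\textnormal{Bel}}
\newcommand{\Pl}{\textnormal{Pl}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Memory Needed to Fuse Lower Posteriors of Hypotheses: Polynomial for Dempster-Shafer Models, Exponential for Probability Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
General fusion combines $N$ credal sets over $M$ hypotheses by applying Bayes' rule to every choice of one distribution from each set. This paper asks how many bits must be carried from one fusion step to the next. The result must contain every fused distribution, and it must give the worst-case odds against each single hypothesis to within a factor $D$. The stored summary may have any format. For Dempster-Shafer sources in which every singleton is focal and every focal mass is at least $2^{-b}$, a number of bits polynomial in $M$, $1/\varepsilon$, $\log N$ and $\log b$ achieves $D=e^{\varepsilon}$, however the sources are ordered and grouped. Probability intervals behave in the opposite way. For $N=4^M$ interval sources with bounds between $1/(2M)$ and $2/M$, and for $2\le D\le cM/\log M$ with $c$ an absolute constant, $2^{\Theta(M/D)}$ bits are necessary and sufficient. The difference is traced to monotonicity of order three. The restriction to lower bounds on single hypotheses is needed: with three hypotheses, an upper posterior already requires $\Omega(\sqrt N)$ bits for any fixed $D$. All of these bounds concern the stored summary. Reading the posterior from the Dempster-Shafer summary takes time exponential in $M$.
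\end{abstract}

\section{Introduction}

A fusion center that receives many reports has to replace them by a summary, which it can later combine with further reports. For point probabilities this is easy, because the normalized product of the reports is an exact summary. For credal sets, which are convex sets of distributions, the exact product can become more complicated with every report.

Eastwood and Yanushkevich \cite{EY} proposed to control this growth by working inside a compact subtype of credal sets, either probability interval distributions or Dempster-Shafer models. They imposed the \emph{containment property}: the output must include the Bayesian fusion of every choice of distributions from the inputs. They showed that Dempster's rule fails this test, and gave a catalog of rules designed to pass it. Those rules either examine all sources at once, or are applied in sequence with a loss of tightness for which no bound is given. The question behind the catalog is thus left open. How small can a summary be, if it must remain both safe and nearly tight after many fusion steps?

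This paper studies that question for the lower posterior probability of a single hypothesis, which is the quantity that must be large before the hypothesis can be accepted. The answer reverses the ordering suggested by the sizes of the inputs. An interval distribution has $2M$ parameters, and a Dempster-Shafer model has up to $2^M-1$. Nevertheless, long lists of Dempster-Shafer models have summaries of polynomial size, while long lists of interval distributions do not.

Earlier work treats particular representations. Fusion is exact on lists of extreme points \cite{Karlsson}, but the lengths of these lists can multiply. Single updates of upper probabilities by sets of likelihoods are bounded in \cite{Caprio}. Chrisman \cite{Chrisman} discusses the information lost when lower probabilities are updated incrementally, and avoids the loss by a richer internal representation when one prior is conditioned on events. Density ratio classes are preserved by Bayesian updating \cite{Wasserman}. Belief functions can be approximated with fewer focal sets \cite{Denoeux}, a technique developed for use with Dempster's rule. The effect of grouping on the fusion of precise densities is studied in \cite{Thapa}. The closest guarantee of accuracy is the approximation scheme for credal networks of Mau\'a, de Campos and Zaffalon \cite{Maua}. It assumes a bounded number of values for each variable, and its size bound is exponential in that number, which here is $M$. The bounds below hold for growing $M$, and the lower bounds apply to every representation.

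Several standard tools are used. Sources are selected by sensitivity sampling \cite{LS}. Related sampling arguments compress coverage functions \cite{Badanidiyuru}, and importances derived from pairs of vertices appear in \cite{KK}. Conjunctive constraints are known to resist such sparsification \cite{FK}. Summaries are combined by the merge-and-reduce method \cite{BS,Agarwal}. The exponential lower bound uses multiparty set disjointness \cite{AMS}, in the spirit of the streaming bounds for cliques in \cite{HSSW}. The main new step is to express fusion through a nonnegative \emph{loss} that adds over sources, needs only relative accuracy, and for Dempster-Shafer models is controlled by pairs of hypotheses.

Section \ref{sec:contrib} lists the results and Section \ref{sec:background} fixes the model. Section \ref{sec:general} gives a scheme for arbitrary sources. Probability intervals are treated in Section \ref{sec:intervals} and Dempster-Shafer models in Section \ref{sec:DS}. The lower bounds are proved in the appendices.

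\section{Contributions}\label{sec:contrib}

In this list, ``distortion'' is the factor by which the worst-case odds against a single hypothesis may be overstated, and ``memory'' is the size of the stored summary.
\begin{itemize}
\item \textbf{Dempster-Shafer sources need only polynomial memory} (Theorem \ref{thm:DS}). Suppose that all singletons are focal and all focal masses are at least $2^{-b}$. A deterministic scheme with the containment property then has distortion $e^\varepsilon$ and memory $M^{11}\varepsilon^{-7}$ times a polylogarithmic factor in $MNb/\varepsilon$. The sources may have any number of focal sets.
\item \textbf{Probability intervals need exponential memory} (Theorems \ref{thm:general} and \ref{thm:intervals}). For $2\le D\le cM/\log M$, and lists of up to $4^M$ sources with bounds in $[1/(2M),2/M]$, the optimal memory at distortion $D$ is $2^{\Theta(M/D)}$. The upper bound is attained by an associative and commutative rule.
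\item \textbf{Monotonicity of order three explains the gap} (Theorem \ref{thm:few}). For the purpose of computing these odds to within $e^\varepsilon$, any list of 3-monotone sources can be replaced by $2M$ numbers and a weighted sublist of length polynomial in $M/\varepsilon$. The sublist approximates the loss of the whole list. No such approximation exists in general for 2-monotone sources.
\item \textbf{Upper posteriors are harder} (Theorem \ref{thm:upper}). For $M=3$, approximating the odds that determine the upper posterior of a hypothesis to within a fixed factor requires $\Omega(\sqrt N)$ bits, with either subtype.
\end{itemize}

\section{Background}\label{sec:background}

The hypotheses form the set $\Omega=\{1,\dots,M\}$, where $M\ge3$.

\begin{defn}
A \textbf{source} is a nonempty compact convex set $S$ of strictly positive probability distributions on $\Omega$. Its lower and upper probabilities are $\Bel(A)=\min_{p\in S}p(A)$ and $\Pl(A)=\max_{p\in S}p(A)$. Write $l_k=\Bel(\{k\})$ and $u_k=\Pl(\{k\})$.

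A \textbf{probability interval distribution} consists of all distributions with $l_k\le p_k\le u_k$ for every $k$.

A \textbf{Dempster-Shafer model} is given by masses $m(T)\ge0$ on the nonempty sets $T\subseteq\Omega$, with total 1. It consists of the distributions obtained by dividing each $m(T)$ among the elements of $T$. Sets of positive mass are called focal. The model has \textbf{precision} $b$ if all singletons are focal and every focal set has mass at least $2^{-b}$.
\end{defn}

Some further notation is needed.
\begin{itemize}
\item Logarithms are natural unless a base is shown.
\item $\Delta(B)$ is the set of distributions supported in $B$, and $H(\lambda)=-\sum_k\lambda_k\log\lambda_k$.
\item $\Lambda_d$ is the set of distributions on $\Omega$ whose entries are multiples of $1/d$.
\item $f\approx_\eta g$ means $e^{-\eta}g\le f\le e^{\eta}g$.
\item For $k\notin P$, $\partial_k\Pl(P)=\Pl(P\cup\{k\})-\Pl(P)$ and $Q(k,P)=u_k-\partial_k\Pl(P)$.
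\end{itemize}

\begin{defn}
A credal set is \textbf{2-monotone} if it equals $\{p:p(A)\le\Pl(A)\text{ for all }A\}$ and $\partial_k\partial_{k'}\Pl(P)\le0$ for all distinct $k,k'\notin P$. It is \textbf{3-monotone} if, in addition, $\partial_k\partial_{k'}\partial_{k''}\Pl(P)\ge0$ for all distinct $k,k',k''\notin P$.
\end{defn}

These are the usual monotonicity conditions on $\Bel$, written in terms of $\Pl$ \cite{CJ}. Interval distributions are 2-monotone \cite{DeCampos}. Dempster-Shafer models are 3-monotone, since the third difference is the total mass of the focal sets that contain $k,k',k''$ and miss $P$.

For an ordering $\sigma$ of $\Omega$, let $P_\sigma(k)$ be the set of elements that precede $k$. By Shapley's theorem \cite{Shapley}, a 2-monotone credal set is the convex hull of the points
\begin{equation}\label{eq:greedy}
p^\sigma_k=u_k-Q(k,P_\sigma(k)),\qquad k\in\Omega .
\end{equation}

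\subsection{General Fusion and the Containment Property}

The general fusion of $p^1,\dots,p^N$ is the distribution proportional to $(\prod_i p^i_k)_{k\in\Omega}$. For sources $S_1,\dots,S_N$, the worst-case \textbf{odds against} hypothesis $j$ are
\[
R_j=\max_{p^1\in S_1,\dots,p^N\in S_N}\ \sum_{k\ne j}\ \prod_{i=1}^N\frac{p^i_k}{p^i_j}.
\]
The exact lower posterior probability of $j$ is $1/(1+R_j)$. For interval distributions and Dempster-Shafer models, computing $R_j$ amounts to the maximization version of the ``optimum sum of products'' problems of \cite{EY}.

\begin{defn}
A \textbf{fusion scheme} for a class of sources has a finite set of states and three maps. The first encodes a source as a state, the second merges two states into one, and the third decodes a state as numbers $\hat R_1,\dots,\hat R_M$. The scheme has \textbf{distortion} $D$ for $N$ sources if
\[
R_j\le\hat R_j\le D\,R_j\qquad\text{for all } j,
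\]
for every list of at most $N$ sources and every way of merging their states in pairs. Its \textbf{memory} is $\log_2$ of the number of states.

A \textbf{sequential scheme} encodes the first source, and thereafter computes each new state from the previous state and the next source.
\end{defn}

Every fusion scheme gives a sequential scheme with the same states. The upper bounds below are for fusion schemes, and the lower bounds hold even for sequential schemes.

The inequality $R_j\le\hat R_j$ supplies the containment property. The Dempster-Shafer model with mass $1/(1+\hat R_j)$ on each $\{j\}$, and the remaining mass on $\Omega$, contains every fused distribution. The inequality $\hat R_j\le DR_j$ supplies tightness. If the exact lower posterior of $j$ is $1-\delta$, then the reported one is at least $1-D\delta$.

\begin{prob}
\textbf{Memory of general fusion.} Given a class of sources and the numbers $M$, $N$ and $D$, find the least memory of a scheme with distortion $D$.
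\end{prob}

\section{Fusion using Arbitrary Credal Sets}\label{sec:general}

The first step is to describe $R_j$ by quantities that add over the sources. For $\lambda\in\Delta(\Omega\setminus\{j\})$ put
\[
h_{S,j}(\lambda)=\max_{p\in S}\sum_k\lambda_k\log\frac{p_k}{p_j},\qquad F_j(\lambda)=H(\lambda)+\sum_{i=1}^N h_{S_i,j}(\lambda).
\]
For a nonempty $B\subseteq\Omega\setminus\{j\}$, define $R_{j,B}$ like $R_j$, with the sum restricted to $k\in B$.

\begin{lem}\label{lem:grid}
One has $\log R_{j,B}=\max_{\Delta(B)}F_j$. For every integer $d\ge1$,
\[
\log R_{j,B}-\log(1+|B|/d)\ \le\ \max_{\Lambda_d\cap\Delta(B)}F_j\ \le\ \log R_{j,B}.
\]
\end{lem}

\begin{IEEEproof}
Apply the Gibbs formula $\log\sum_{k\in B}e^{x_k}=\max_{\lambda\in\Delta(B)}(H(\lambda)+\lambda\cdot x)$ to $x_k=\sum_i\log(p^i_k/p^i_j)$, and exchange the two maxima. For fixed $\lambda$ the sources can be optimized separately. This proves the identity and the upper bound.

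Let $\lambda$ be a maximizer, and let $\hat\lambda\in\Lambda_d\cap\Delta(B)$ be the empirical distribution of $d$ independent draws from $\lambda$. Each $h_{S,j}$ is convex, so $\Ex h_{S,j}(\hat\lambda)\ge h_{S,j}(\lambda)$. The entropy satisfies the standard bias bound \cite{Paninski}. Indeed, summing over the support of $\lambda$ and using Jensen's inequality twice,
\[
H(\lambda)-\Ex H(\hat\lambda)=\Ex\sum_k\hat\lambda_k\log\frac{\hat\lambda_k}{\lambda_k}\le\log\Ex\sum_k\frac{\hat\lambda_k^2}{\lambda_k}\le\log\Big(1+\frac{|B|}{d}\Big).
\]
Hence some value of $\hat\lambda$ attains the lower bound.
\end{IEEEproof}

The error in Lemma \ref{lem:grid} does not depend on $N$. For $d=1$ the numbers $h_{S,j}(\lambda)$ are bounds on the ratios $p_k/p_j$, as in a density ratio class. Larger values of $d$ add bounds on geometric means of these ratios.

\begin{thm}\label{thm:general}
Let $D\ge2$ and $N\ge2$. For the class of all sources with $l_k\ge2^{-b}$ for every $k$, there is a fusion scheme with distortion $D$ and memory $O(M^2\,2^{12M/D}\log(Nb))$. Its merge operation is addition of integer vectors.
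\end{thm}

\begin{IEEEproof}
Let $g=\min(\lfloor D/2\rfloor,M)$. Partition $\Omega$ into $g$ blocks of size at most $n=\lceil M/g\rceil\le4M/D+1$. Put $d=2n$ and $\tau=\log(4/3)/N$. For every $j$, every block $B$, and every $\lambda\in\Lambda_d\cap\Delta(B\setminus\{j\})$, encode a source $S$ by the integer $\lceil h_{S,j}(\lambda)/\tau\rceil$. Merge by addition. There are at most $Mg\,2^{3n}$ counters, each with $O(\log(Nb))$ bits.

Let $G_j$ be the largest value of $H(\lambda)+\tau\cdot(\text{counter})$ among the counters for $j$. Some block $B$ has $R_{j,B\setminus\{j\}}\ge R_j/g$, and rounding adds between $0$ and $\log(4/3)$. Lemma \ref{lem:grid} therefore gives
\[
\log R_j-\log(3g/2)\le G_j\le\log R_j+\log(4/3).
\]
The output $\hat R_j=(3g/2)e^{G_j}$ lies between $R_j$ and $2gR_j\le DR_j$.
\end{IEEEproof}

\section{Probability Interval Fusion}\label{sec:intervals}

One might hope to improve Theorem \ref{thm:general} greatly for interval distributions, which are described by only $2M$ numbers. This is impossible, because one interval distribution can say that the hypotheses in a large set do not all reach their upper bounds together.

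Let $V=\{1,\dots,M-1\}$ and $u=1/(M-\frac12)$. For $T\subseteq V$ with $|T|\ge2$, let $S_T$ be the interval distribution with $p_k\in[u/2,u]$ for $k\in T$, and $p_k=u$ for $k\notin T$. Writing $p_k=uz_k$, the condition $\sum_kp_k=1$ becomes
\[
\sum_{k\in T}(1-z_k)=\tfrac12 .
\]

\begin{lem}\label{lem:gadget}
Let $\mathcal T$ be a family of $v$-element subsets of $V$, where $v\ge2$. Let $\alpha$ be the largest size of a subset of $V$ that contains no member of $\mathcal T$. Consider a list made of at least $\lceil2v\log M\rceil$ copies of $S_T$ for each $T\in\mathcal T$, possibly together with the uniform distribution. Then $\alpha\le R_M\le\alpha+1$.
\end{lem}

\begin{IEEEproof}
The odds $R_M$ are the maximum of $\sum_{k\in V}y_k$, where $y_k\le1$ is the product of the values $z_k$ chosen in all the sources. Suppose $I$ contains no member of $\mathcal T$. Each copy of $S_T$ can then place its whole deficit on an element of $T\setminus I$, which gives $y_k=1$ on $I$. So $R_M\ge\alpha$.

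Conversely, each copy of $S_T$ has $\prod_{k\in T}z_k\le e^{-1/2}$. Hence $\prod_{k\in T}y_k\le M^{-v}$, and some $k\in T$ has $y_k\le1/M$. The set $\{k:y_k>1/M\}$ thus contains no member of $\mathcal T$, and $\sum_ky_k\le\alpha+1$.
\end{IEEEproof}

\begin{thm}\label{thm:intervals}
There is an absolute constant $c>0$ with the following property. Let $2\le D\le cM/\log M$. Consider probability interval distributions with all bounds in $[1/(2M),2/M]$. Every sequential scheme with distortion $D$ for $4^M$ such sources has memory at least $2^{cM/D}$.
\end{thm}

The proof is in Appendix \ref{app:intervals}. In this range of parameters Theorem \ref{thm:general} gives memory $O(M^32^{12M/D})=2^{O(M/D)}$. The optimal memory is therefore $2^{\Theta(M/D)}$. Exponentially long lists are unavoidable in such a lower bound, since a short list could simply be stored.

\begin{framed}
It is stated in \cite{EY} that every interval distribution has an equivalent Dempster-Shafer model. This is not so (see also \cite{DeCampos}), and the difference is essential here.

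Let $M=3$ and let all three intervals be $[1/5,2/5]$. Any two hypotheses can reach their upper bounds together, but all three cannot. A mass function for this set would need $1/5$ on each singleton and $1/5$ on each pair, which leaves $-1/5$ on $\Omega$.

In a Dempster-Shafer model, if every two hypotheses in a set can reach their upper bounds together, then no focal set contains two of them. All of them can then reach their upper bounds together. The next section makes this observation quantitative.
\end{framed}

\section{Dempster-Shafer Fusion}\label{sec:DS}

Throughout this section $0<\varepsilon\le1$, and
\[
d=\lceil4M/\varepsilon\rceil,\qquad\gamma=\frac{\varepsilon}{16\log M}.
\]
Note that $\log|\Lambda_d|=O(M\log(2/\varepsilon))$.

\subsection{The Loss of a Source}

\begin{defn}
Let $S$ be a 2-monotone credal set with all $u_k>0$. Its \textbf{loss} at $\lambda\in\Delta(\Omega)$ is
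\[
\psi_S(\lambda)=\min_{p\in S}\ \sum_{k:\lambda_k>0}\lambda_k\log\frac{u_k}{p_k}.
\]
\end{defn}

The loss measures how far the upper bounds are from being attainable together. For a Dempster-Shafer model, the minimization is an Eisenberg-Gale program \cite{EG} that divides the focal masses among the hypotheses.

Let $p^{(k)}\in S$ have $k$th entry $u_k$. The point $\sum_k\lambda_kp^{(k)}$ shows that
\begin{equation}\label{eq:lossbound}
0\le\psi_S(\lambda)\le H(\lambda)\le\log M .
\end{equation}
In particular the loss vanishes when $\lambda$ is a point mass.

For a list of sources, let $u_{i,k}$ and $l_{i,k}$ be the bounds of $S_i$, and put
\[
U_k=\sum_i\log u_{i,k},\qquad L_k=\sum_i\log l_{i,k},\qquad\Psi=\sum_i\psi_{S_i}.
\]
The total loss $\Psi$ can grow in proportion to $N$. The next lemma shows that a small \emph{relative} error in $\Psi$ is nevertheless harmless.

\begin{lem}\label{lem:decode}
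Let the sources be 2-monotone. Suppose that $\tilde\Psi\approx_\gamma\Psi$ on $\Lambda_d$, and that $\tilde U,\tilde L$ are within $\varepsilon/16$ of $U,L$ in every coordinate. Define
\begin{equation}\label{eq:decode}
\log\hat R_j=\frac\varepsilon2-\tilde L_j+\max_{\lambda\in\Lambda_d,\ \lambda_j=0}\big(H(\lambda)+\tilde U\cdot\lambda-\tilde\Psi(\lambda)\big).
\end{equation}
Then $R_j\le\hat R_j\le e^\varepsilon R_j$.
\end{lem}

\begin{IEEEproof}
In (\ref{eq:greedy}), moving $j$ to the end of an ordering makes $p_j=l_j$ and does not decrease any other entry. By taking convex combinations, every point of a 2-monotone source can be modified in this way. So for $\lambda_j=0$,
\[
h_{S,j}(\lambda)=\sum_k\lambda_k\log u_k-\log l_j-\psi_S(\lambda),
\]
and hence
\begin{equation}\label{eq:F}
F_j(\lambda)=H(\lambda)+U\cdot\lambda-\Psi(\lambda)-L_j .
\end{equation}
By Lemma \ref{lem:grid}, the maximum of $F_j$ on the grid lies in $[\log R_j-\varepsilon/4,\ \log R_j]$.

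Now compare the maxima of $H+U\cdot\lambda-\Psi$ and $H+U\cdot\lambda-\tilde\Psi$ over the grid points with $\lambda_j=0$. The point masses belong to the grid, so both maxima are at least $\max_{k\ne j}U_k$. On the other hand, $H(\lambda)+U\cdot\lambda\le\log M+\max_{k\ne j}U_k$. At a maximizer of either function, its own loss term is therefore at most $\log M$. The other loss term at that point is larger by at most $(e^\gamma-1)\log M\le\varepsilon/8$. So the two maxima differ by at most $\varepsilon/8$.

Replacing $U,L$ by $\tilde U,\tilde L$ changes the result by at most $\varepsilon/8$. Altogether $\log\hat R_j-\log R_j\in[0,3\varepsilon/4]$.
\end{IEEEproof}

\begin{framed}
Take two copies of the model with mass $1/4$ on each of $\{1\}$, $\{2\}$, $\{3\}$ and $\{1,2\}$. The odds against hypothesis 3 are largest when both copies give the shared mass to the same rival, so $R_3=2^2+1^2=5$.

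At $\lambda=(4/5,1/5,0)$ the loss of each copy is $\frac15\log2$. Also $U_1=U_2=-2\log2$, $L_3=-4\log2$ and $H(\lambda)=\log5-\frac85\log2$. Formula (\ref{eq:F}) gives $F_3(\lambda)=\log5$, in agreement with Lemma \ref{lem:grid}.
\end{framed}

\subsection{Conflicts between Pairs of Hypotheses}

For distinct $k,k'$, define the \textbf{conflict}
\[
\kappa_{kk'}=\frac{u_k+u_{k'}-\Pl(\{k,k'\})}{\max(u_k,u_{k'})}.
\]
The numerator is $Q(k,\{k'\})$. In a Dempster-Shafer model it is the total mass of the focal sets that contain both hypotheses.

\begin{lem}\label{lem:pairs}
Let $S$ be 3-monotone with all $u_k>0$, and let $\lambda\in\Lambda_d$ have support $I$. Let $\kappa$ be the largest conflict between two elements of $I$, with $\kappa=0$ if $|I|=1$. Then
\[
\kappa/d\ \le\ \psi_S(\lambda)\ \le\ (2M\log M)\,\kappa .
\]
\end{lem}

\begin{IEEEproof}
Let $k,k'\in I$ be distinct and let $p\in S$. Every term of the loss is nonnegative, the weights $\lambda_k,\lambda_{k'}$ are at least $1/d$, and $\log(1/x)\ge1-x$. So the expression being minimized is at least
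\[
\frac1d\Big(\frac{u_k-p_k}{u_k}+\frac{u_{k'}-p_{k'}}{u_{k'}}\Big)\ge\frac{\kappa_{kk'}}d .
\]
This proves the lower bound.

If $M\kappa>1/2$, the upper bound follows from (\ref{eq:lossbound}). Suppose $M\kappa\le1/2$. By 3-monotonicity, $P\mapsto Q(k,P)$ is submodular on the subsets of $\Omega\setminus\{k\}$. It vanishes at the empty set, so
\[
Q(k,P)\le\sum_{k'\in P}Q(k,\{k'\}).
\]
Choose an ordering $\sigma$ that starts with the elements of $I$, in increasing order of $u_k$. For $k\in I$, every predecessor $k'$ lies in $I$ and has $u_{k'}\le u_k$. Therefore
\[
1-\frac{p^\sigma_k}{u_k}=\frac{Q(k,P_\sigma(k))}{u_k}\le\sum_{k'\in P_\sigma(k)}\kappa_{kk'}\le M\kappa .
\]
Since $\log\frac1{1-x}\le2x$ on $[0,1/2]$, the point $p^\sigma$ gives $\psi_S(\lambda)\le2M\kappa$.
\end{IEEEproof}

\subsection{Keeping Few Sources}

The following form of sensitivity sampling \cite{LS} will be used twice.

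\begin{lem}\label{lem:sample}
Let $\phi_1,\dots,\phi_n$ be nonnegative functions on a finite set $X$. Suppose there are a finite set $E$, subsets $E_x\subseteq E$, numbers $a_{i,e}\ge0$ and a constant $C\ge1$ such that
\[
\max_{e\in E_x}a_{i,e}\le\phi_i(x)\le C\max_{e\in E_x}a_{i,e}\qquad\text{for all }i,x,
\]
where an empty maximum is 0. Let $0<\eta\le1$ and $r=\lceil12C|E|\eta^{-2}\log(4|X|)\rceil$. Then there are weights $w_i\ge0$, at most $r$ of them nonzero, with $\sum_iw_i\phi_i\approx_\eta\sum_i\phi_i$ on $X$. If $w_i\ne0$, then $w_i\ge1/r$ and some $a_{i,e}$ is positive.
\end{lem}

\begin{IEEEproof}
Put $\Phi=\sum_i\phi_i$ and $A_e=\sum_ia_{i,e}$. Discard every $e$ with $A_e=0$. If none remains, take all weights to be zero. Otherwise let
\[
s_i=\sum_e\frac{a_{i,e}}{A_e},\qquad s=\sum_is_i\le|E|.
\]
For $e\in E_x$ one has $\Phi(x)\ge A_e$. Hence $\phi_i(x)\le Cs_i\Phi(x)$.

Draw $r$ indices independently, choosing $i$ with probability $s_i/s$. Each time $i$ is drawn, add $s/(rs_i)\ge1/r$ to $w_i$. Fix $x$ with $\Phi(x)>0$. Each draw contributes between $0$ and $Cs\Phi(x)/r$ to $\sum_iw_i\phi_i(x)$, with mean $\Phi(x)/r$. By the Chernoff bound, the relative error exceeds $\eta/2$ with probability at most
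\[
2\exp\Big(-\frac{\eta^2r}{12Cs}\Big)\le\frac1{2|X|}.
\]
So with probability at least $1/2$ the relative error is at most $\eta/2$ at every $x$. Finally, $[1-\eta/2,1+\eta/2]\subseteq[e^{-\eta},e^\eta]$.
\end{IEEEproof}

\begin{thm}\label{thm:few}
Every finite list of 3-monotone sources has a sublist of length
\[
O\big(M^5\varepsilon^{-3}\log^3M\,\log(2/\varepsilon)\big),
\]
with positive weights, whose weighted loss satisfies $\tilde\Psi\approx_\gamma\Psi$ on $\Lambda_d$. Together with $U$ and $L$, this sublist determines every $R_j$ with distortion $e^\varepsilon$. It continues to do so after any further 2-monotone sources are added to both lists.
\end{thm}

\begin{IEEEproof}
Apply Lemma \ref{lem:sample} with $X=\Lambda_d$ and $\phi_i=\psi_{S_i}$. Let $E$ be the set of pairs of hypotheses, let $E_\lambda$ be the pairs inside the support of $\lambda$, and let $a_{i,e}$ be $1/d$ times the conflict of the pair $e$ in $S_i$. By Lemma \ref{lem:pairs} one may take $C=2dM\log M$. For accuracy $\eta$, the number of sources kept is at most
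\begin{equation}\label{eq:r1}
r_1=O\big(M^5\varepsilon^{-1}\eta^{-2}\log M\,\log(2/\varepsilon)\big).
\end{equation}
Take $\eta=\gamma$ and use Lemma \ref{lem:decode}. Adding the same nonnegative function to $\tilde\Psi$ and $\Psi$ preserves the relation $\approx_\gamma$.
\end{IEEEproof}

The length of the sublist depends neither on $N$ nor on how small the probabilities are. The same proof applies to a list that already carries weights, since $\phi_i$ and $a_{i,e}$ can be scaled together.

Order three cannot be lowered to order two. Take the list of all $S_T$ with $|T|=\lceil M/2\rceil$, and a point $\lambda\in\Lambda_d$ with support $T$. Then $S_T$ is the only source in the list with positive loss at $\lambda$. Every one of these exponentially many sources must be kept.

\subsection{Keeping Few Focal Sets}

A retained Dempster-Shafer model may still have $2^M-1$ focal sets. These can be sampled as well. Losses and conflicts do not change when all masses are multiplied by a common factor, so the masses in this subsection need not sum to 1.

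\begin{lem}\label{lem:thin}
Let $m$ have precision $b$. Let $0<\eta\le1$ and $\theta=\eta/(16d)$. There is a mass function $m'$ with at most $r_2=O(M^3\theta^{-2})$ focal sets and all $u'_k>0$, such that $\psi_{m'}\approx_\eta\psi_m$ on $\Lambda_d$. Its focal masses are integer powers of $e^\theta$. They are at least $2^{-b}e^{-\theta}/r_2$, and $u'_k\le e^{2\theta}$ for all $k$.
\end{lem}

\begin{IEEEproof}
In a Dempster-Shafer model, $Q(k,P)$ is the total mass of the focal sets that contain $k$ and meet $P$. Use this description also when $k\in P$, in which case $Q(k,P)=u_k$.

Apply Lemma \ref{lem:sample}, with accuracy $\theta$, to the functions
\[
\phi_T(k,P)=m(T)\,\mathbf 1[k\in T,\ T\cap P\ne\emptyset],\qquad k\in\Omega,\ P\subseteq\Omega .
\]
Here $E=\Omega\times\Omega$, $E_{(k,P)}=\{k\}\times P$, $a_{T,(k,k')}=m(T)\mathbf 1[k,k'\in T]$ and $C=1$. Round each nonzero $w_Tm(T)$ to a nearest power of $e^\theta$, and call the result $m'(T)$. Then $Q'(k,P)\approx_{2\theta}Q(k,P)$ for all $k$ and $P$. The claims about the number and size of the masses follow.

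Describe a point $p$ of a model by its deficits $\delta_k=1-p_k/u_k$. The point $p^\sigma$ has deficits $Q(k,P_\sigma(k))/u_k$, and these agree in the two models up to a factor $e^{4\theta}\le1+8\theta$. By taking the same convex combination of the points (\ref{eq:greedy}), every point of either model is matched by a point of the other with $\delta'_k\le(1+8\theta)\delta_k$ for all $k$.

Fix $\lambda\in\Lambda_d$ with support $I$, and let $p$ attain $\psi_m(\lambda)$. First-order optimality gives $\sum_{k'\in I}\lambda_{k'}q_{k'}/p_{k'}\le1$ for every point $q$ of the model. Choosing $q=p^{(k)}$ gives
\[
1-\delta_k\ge\lambda_k\ge1/d\qquad(k\in I).
\]
Thus $8\theta\delta_k/(1-\delta_k)\le\eta\delta_k/2\le1/2$, and
\[
\log\frac1{1-\delta'_k}\le\log\frac1{1-\delta_k}+\log\frac1{1-\eta\delta_k/2}\le\log\frac1{1-\delta_k}+\eta\delta_k\le(1+\eta)\log\frac1{1-\delta_k}.
\]
Summing with weights $\lambda_k$ gives $\psi_{m'}(\lambda)\le e^\eta\psi_m(\lambda)$. The same argument applies with the two models exchanged.
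\end{IEEEproof}

\subsection{General Fusion with Polynomial Memory}

\begin{thm}\label{thm:DS}
Let $0<\varepsilon\le1$. For Dempster-Shafer sources of precision $b$, there is a deterministic fusion scheme with distortion $e^\varepsilon$ for $N$ sources and memory
\[
M^{11}\,\varepsilon^{-7}\,\log^{O(1)}(MNb/\varepsilon).
\]
\end{thm}

Put $\eta=\gamma/(2\lfloor\log_2N\rfloor+1)$. A state holds the vectors $\tilde U$ and $\tilde L$. For each level $\ell=0,\dots,\lfloor\log_2N\rfloor$ it also holds at most one ``bucket'', which is a weighted list of mass functions that stands for $2^\ell$ sources. The three maps are as follows. Whenever Lemma \ref{lem:sample} is used, the scheme takes the first successful sample in a fixed enumeration.

\vspace{3mm}
\begin{algorithmic}
\STATE \texttt{// Encode a source}
\STATE Round each $\log u_k$ and $\log l_k$ to a nearest multiple of $\varepsilon/(16N)$, giving $\tilde U$ and $\tilde L$.
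\STATE Form a bucket of level 0 holding the function $m'$ of Lemma \ref{lem:thin}, with weight 1.
\STATE \texttt{// Merge two states}
\STATE Add the vectors $\tilde U$, add the vectors $\tilde L$, and pool the buckets.
\WHILE{two buckets have the same level $\ell$}
\STATE Concatenate them, and reduce the result to at most $r_1$ entries as in (\ref{eq:r1}), with accuracy $\eta$.
\STATE Round the new weights to powers of $e^\eta$, and give the new bucket level $\ell+1$.
\ENDWHILE
\STATE \texttt{// Decode a state}
\STATE Let $\tilde\Psi$ be the weighted sum of the losses of all stored mass functions, and apply (\ref{eq:decode}).
\end{algorithmic}
\vspace{3mm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:DS}]
\emph{Distortion.} The claim is that the weighted loss of a bucket of level $\ell$ agrees on $\Lambda_d$, up to $\approx_{(2\ell+1)\eta}$, with the total loss of the sources it stands for. For $\ell=0$ this is Lemma \ref{lem:thin}. Concatenation preserves the relation. Sampling adds at most $\eta$ to the exponent, and so does rounding. This proves the claim by induction.

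The buckets of a state partition the sources merged into it, so $\tilde\Psi\approx_\gamma\Psi$. The accumulated rounding errors in $\tilde U$ and $\tilde L$ are below $\varepsilon/16$. Lemma \ref{lem:decode} now gives distortion $e^\varepsilon$, whatever the order and grouping of the merges.

\emph{Memory.} Each reduction multiplies a retained weight by at least $e^{-\eta}/r_1$. So every stored weight $w$ has $\log w\ge-(1+\log r_1)\log_2N$.

For an upper bound on $w$, note that a model retained by a reduction has a positive conflict $\kappa_{kk'}$. By Lemma \ref{lem:thin}, this conflict is at least $2^{-b}/(2r_2)$. Take $\lambda\in\Lambda_d$ with support $\{k,k'\}$. Lemma \ref{lem:pairs} and (\ref{eq:lossbound}) give
\[
w\,\kappa_{kk'}/d\le\tilde\Psi(\lambda)\le2N\log M .
\]
It follows that each weight is specified by an integer exponent with $O(\log(MNb/\varepsilon))$ bits. Each focal mass and each entry of $\tilde U,\tilde L$ needs no more than that. A focal set takes $M$ bits.

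There are $O(\log N+1)$ buckets, each with at most $r_1$ models, each with at most $r_2$ focal sets. Up to polylogarithmic factors, $r_1$ is $M^5\varepsilon^{-3}$ and $r_2$ is $M^5\varepsilon^{-4}$. Multiplying gives the stated bound.
\end{IEEEproof}

For the lists of length $4^M$ in Theorem \ref{thm:intervals}, and $b$ polynomial in $M$, this memory is polynomial in $M$ at any fixed distortion greater than 1.

The theorem does not bound running time. The search for a successful sample can be avoided if a failure probability $\delta$ is accepted. One multiplies the sample sizes by $O(\log(N/\delta))$ and draws once, using only the masses and conflicts. The decoder, however, searches all of $\Lambda_d$. Some expensive step is to be expected. For $|T|=2$ the source $S_T$ is a Dempster-Shafer model, so by Lemma \ref{lem:gadget} a scheme with constant distortion approximates the independence number of a graph within a constant factor. That problem is NP-hard \cite{Zuckerman}.

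\subsection{Upper Posterior Bounds}

The schemes above are nearly tight for the lower bounds of single hypotheses. Their other bounds are safe, but may be loose. A dependence on $N$ as mild as that of Theorem \ref{thm:DS} is impossible for upper bounds.

Let $M=3$, and let $\Theta$ be the minimum of $(p_1+p_2)/p_3$ over all fused distributions. The upper posterior of hypothesis 3 is $1/(1+\Theta)$, and the lower posterior of $\{1,2\}$ is $\Theta/(1+\Theta)$.

\begin{thm}\label{thm:upper}
Let $M=3$ and $D\ge1$. Consider sources that are both interval distributions and Dempster-Shafer models of precision 5. Suppose a sequential scheme returns $\hat\Theta\in[\Theta/D,\Theta]$ for every list of at most $N$ such sources. Then its memory is at least
\[
\Big\lfloor\sqrt{N/(56\log(4D))}\Big\rfloor .
\]
\end{thm}

The proof is in Appendix \ref{app:upper}.

\section{Conclusion}

This paper has bounded the memory that general fusion needs in order to satisfy the containment property with a guarantee of tightness. For the odds against a single hypothesis, the findings are:
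\begin{itemize}
\item Arbitrary sources with probabilities at least $2^{-b}$ (Section \ref{sec:general}): memory $O(M^22^{12M/D}\log(Nb))$ gives distortion $D\ge2$.
\item Probability intervals (Section \ref{sec:intervals}): for $4^M$ sources and $2\le D\le cM/\log M$, the exponent $M/D$ is optimal up to a constant factor.
\item 3-monotone sources (Section \ref{sec:DS}): polynomially many weighted sources, with $2M$ further numbers, give distortion $e^\varepsilon$.
\item Dempster-Shafer models of precision $b$ (Section \ref{sec:DS}): memory polynomial in $M$, $1/\varepsilon$, $\log N$ and $\log b$ gives distortion $e^\varepsilon$.
\end{itemize}

Dempster-Shafer models thus have an advantage that owes nothing to Dempster's rule. Any obstruction to attaining their upper bounds together is already visible in a pair of hypotheses, and this is what allows many of them to be summarized.

Several questions remain. The exponents in Theorem \ref{thm:DS} were not optimized, and the scheme is not offered as a practical one in its present form. For general 3-monotone sources, Theorem \ref{thm:few} bounds the number of sources kept but not the number of bits. The exact growth in $N$ of the memory needed for upper posteriors is also left open.

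\appendices

\section{The Lower Bound for Probability Intervals}\label{app:intervals}

This appendix proves Theorem \ref{thm:intervals}. Put $\mu=M-1=|V|$ and
\[
v=\Big\lfloor\frac\mu{4D}\Big\rfloor,\qquad n=\lfloor2^{v/2}\rfloor,\qquad t=\big\lceil2\log_2(e\mu/v)\big\rceil+2,\qquad a=\Big\lfloor\frac n{4t}\Big\rfloor .
\]
If $c$ is small enough, the assumption $2\le D\le cM/\log M$ makes $M$ large and gives $v\ge M/(8D)\ge(\log M)/(8c)$. Since $t=O(\log M)$, it follows that
\[
a/t\ge2^{v/4}\ge2^{cM/D}.
\]
So it is enough to show that a scheme with at most $2^{a/t}$ states cannot have distortion $D$.

\emph{Candidate sets.} There are sets $C_1,\dots,C_n\subseteq V$, each of size at least $\mu/3$, such that no $v$-element set lies in $t$ of them. To see this, choose the sets independently and uniformly at random. The second property fails with probability at most
\[
n^t\binom\mu v2^{-vt}\le\big(2^{-t/2}e\mu/v\big)^v\le2^{-v}.
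\]
By Hoeffding's inequality, the first fails with probability at most $ne^{-\mu/18}\le2^{\mu/16}e^{-\mu/18}$. The sum of these two bounds is below 1 for large $M$.

\emph{Lists of sources.} For $X\subseteq\{1,\dots,n\}$, define a list $\Sigma(X)$ as follows. For each $v$-element set $T\subseteq V$ that is contained in no $C_x$ with $x\in X$, it has $\lceil2v\log M\rceil$ copies of $S_T$. Consider the list formed by the uniform distribution followed by $\Sigma(X_1),\dots,\Sigma(X_t)$. Its length is at most $4^M$, and all its bounds lie in $[1/(2M),2/M]$. There are two cases of interest.
\begin{itemize}
\item The sets $X_i$ are pairwise disjoint. Each $v$-element set $T$ lies in fewer than $t$ candidates, so some $X_i$ indexes none of them, and $S_T$ occurs in the list. Lemma \ref{lem:gadget} gives $R_M\le v$. Hence $\hat R_M\le Dv\le\mu/4$.
\item The sets $X_i$ have a common element $x$. Then no $S_T$ with $T\subseteq C_x$ occurs. Lemma \ref{lem:gadget} gives $\hat R_M\ge R_M\ge|C_x|\ge\mu/3$.
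\end{itemize}
The two cases must therefore lead to different states.

\emph{Two lists with the same state.} Suppose there are at most $2^{a/t}$ states. Let $q_0$ be the state of the uniform distribution, and let $W_0=\{1,\dots,n\}$. For $i=1,\dots,t$ proceed as follows.

For each $a$-element set $X\subseteq W_{i-1}$, run the scheme on $\Sigma(X)$ starting from $q_{i-1}$. Let $q_i$ be a most frequent resulting state. Let $\mathcal A_i$ be the family of sets $X$ that produce it, and let $Z_i$ be their union. Then
\[
2^{-a/t}\le\frac{|\mathcal A_i|}{\binom{|W_{i-1}|}a}\le\frac{\binom{|Z_i|}a}{\binom{|W_{i-1}|}a}\le\Big(\frac{|Z_i|}{|W_{i-1}|}\Big)^a ,
\]
so $|Z_i|\ge2^{-1/t}|W_{i-1}|$. Choose any $X_i\in\mathcal A_i$ and put $W_i=Z_i\setminus X_i$. By induction,
\[
|W_i|\ge2^{-i/t}n-ia\ge n/4\ge a ,
\]
so every stage can be carried out.

The sets $X_1,\dots,X_t$ are pairwise disjoint, and their list ends in the state $q_t$. Now take $x\in W_t$. It belongs to every $Z_i$, so for each $i$ there is a set $Y_i\in\mathcal A_i$ that contains $x$. The list built from $Y_1,\dots,Y_t$ passes through the same states $q_1,\dots,q_t$, although these sets have a common element. This contradiction proves the theorem.

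Randomization does not help. A randomized one-way protocol in which $t$ players distinguish pairwise disjoint subsets of an $n$-element set from subsets with a common element, with bounded error, must communicate $\Omega(n/t)$ bits \cite{CKS}. Passing the state from player to player gives such a protocol. So a randomized scheme that succeeds with probability at least $2/3$ on each list needs $\Omega(n/t^2)=2^{\Omega(M/D)}$ bits.

\section{The Lower Bound for Upper Posteriors}\label{app:upper}

This appendix proves Theorem \ref{thm:upper}. The idea is to write bits into the corners of a convex polygon, as in the classical entropy bound for convex curves \cite{Bronshtein}.

\emph{Steps.} For $s\in[1,2]$, take the Dempster-Shafer model whose masses on $\{1\}$, $\{2\}$, $\{3\}$ and $\{1,2\}$ are proportional to
\[
\frac1{e-1},\qquad\frac1{e^s-1},\qquad1,\qquad1 .
\]
It is a line segment on which $p_3$ is constant, so it is also an interval distribution. Follow it by the point distribution proportional to $(e-1,\ 1-e^{-s},\ 1)$. Both sources have precision 5. Call this pair of sources a \emph{step of slope} $s$.

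At the two ends of the segment, a step multiplies $(p_1/p_3,\ p_2/p_3)$ by $(1,1)$ and by $(e,e^{-s})$ respectively. The fused ratio $(p_1+p_2)/p_3$ is affine in the point chosen on each segment, so its minimum is attained at endpoints. For steps of slopes $s_1,s_2,\dots$ this gives
\[
\Theta=\min_J\big(e^{X_J}+e^{Y_J}\big),\qquad(X_J,Y_J)=\sum_{i\in J}(1,-s_i),
\]
where $J$ ranges over all sets of steps.

\emph{Writing $n$ bits.} Let $n\ge1$ be an integer. Put $K=\lceil6n\log(4D)\rceil$ and $\beta=1/(2n)$, and let $\bar s_g=1+(2g-1)\beta$ for $g=1,\dots,n$. A string of $n$ bits is written as $n$ groups of steps.
\begin{itemize}
\item If bit $g$ is 0, group $g$ has $2K$ steps of slope $\bar s_g$.
\item If bit $g$ is 1, group $g$ has $K$ steps of slope $\bar s_g-\beta$ and $K$ steps of slope $\bar s_g+\beta$.
\end{itemize}
In both cases the vectors $(1,-s_i)$ of group $g$ sum to $2K(1,-\bar s_g)$.

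\emph{Reading bit $g$.} Define the point
\[
(X^*,Y^*)=\sum_{g'>g}2K(1,-\bar s_{g'})+K(1,-\bar s_g-\beta),
\]
which does not depend on the string. Its coordinates are at most $4nK$ in absolute value. Append $4nK$ copies of the point distribution proportional to $(e^{-X^*/(4nK)},\ e^{-Y^*/(4nK)},\ 1)$, which has precision 5. This subtracts $(X^*,Y^*)$ from every $(X_J,Y_J)$.

If bit $g$ is 1, let $J$ consist of all later groups and the $K$ steeper steps of group $g$. Then $(X_J,Y_J)=(X^*,Y^*)$, so $\hat\Theta\le\Theta\le2$.

If bit $g$ is 0, the quantity $Y_J+\bar s_gX_J=\sum_{i\in J}(\bar s_g-s_i)$ is smallest when $J$ consists of the later groups. Its value there is $Y^*+\bar s_gX^*+K\beta$. So for every $J$,
\[
(Y_J-Y^*)+\bar s_g(X_J-X^*)\ge K\beta .
\]
Since $1+\bar s_g\le3$, one of the two differences is at least $K\beta/3\ge\log(4D)$. Hence $\Theta\ge4D$ and $\hat\Theta\ge4$.

Two strings that differ in bit $g$ are thus separated by the same continuation, so all $2^n$ strings lead to different states. The lists used have length $8nK\le56n^2\log(4D)$. Taking the largest $n$ for which this last bound is at most $N$ proves the theorem.

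\end{document}
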